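# Online Feature Selection under Unbounded Staleness: A Logarithmic Threshold for Asynchronous Substitution

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies the asynchronous online substitution algorithm (Asy-OS) of Yang, Fujimaki, Kusumura and Liu, in which $q$ workers select $s$ features using stale information. Its known guarantee needs a bound on the staleness and a step length that shrinks as the bound grows. We ask how much correlation between features Asy-OS can tolerate when the step length is fixed and the staleness is arbitrary.

The classical theory of unbounded delays suggests that the restricted isometry constant $\delta$ must be polynomially small. We show that the true price is a logarithm. For every fixed step length $\eta<1$, the condition $\delta\le c/\log(2s)$ gives linear convergence to the noise level under every schedule, while $\delta\le C/\log q$ does not exclude divergence. At $\eta=1$ the behavior changes, and divergence occurs with $\delta\le C\sqrt{\log q/q}$. The method also shows that $1/\log q$ is the sharp order of the Lipschitz constant for which Euclidean contractions can be iterated through a central machine under arbitrary delays.

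**Keywords:** Feature Selection; Asynchronous Parallel Optimization; Unbounded Delay; Jump Inequalities

## 1. INTRODUCTION

Online feature selection looks for a few useful columns of a data matrix while keeping only a few columns in memory. For the squared loss, the target is

$$\min_{\mathbf w}\ f(\mathbf w):=\tfrac12\|X\mathbf w-\mathbf y\|^2\qquad\text{s.t.}\quad\|\mathbf w\|_0\le s. \tag{1}$$

In Asy-OS [18], each of $q$ workers retains $s/q$ features. A worker reads the prediction $X\mathbf w$ from a central machine, tries one new feature, discards its weakest feature, and pushes the change back. No worker waits for another.

The analysis in [18] assumes that at most $\tau_{\max}$ updates occur between a read and its push. With the other parameters fixed, it requires $\eta=O(\tau_{\max}^{-2})$. In this problem a short step costs more than time. A new feature enters with a coefficient proportional to $\eta$, so the guarantee of [18] on the quality of the selection vanishes as $\eta\to0$. This raises the following question.

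*How well conditioned must the features be for Asy-OS, with a fixed step length, to select correctly under every pattern of delays?*

There is reason to expect a pessimistic answer. Take one fixed feature per worker. The criterion of Chazan and Miranker [4] for arbitrary delays is then generalized diagonal dominance of the Gram matrix. For Gaussian features this needs order $q^2$ samples.

However, a worker in Asy-OS sees a state that actually existed, and its successive views move forward in time. We show that these two facts reduce the polynomial loss to a logarithmic one. The results are as follows.

- **(Convergence)** For fixed $\eta<1$, the unmodified algorithm converges linearly under every schedule if $\delta\le c/\log(2s)$. For Gaussian features, $O(s\log(ep/s)\log^2(2s))$ samples suffice, even if the schedule is chosen after seeing the data.
- **(Sharpness)** A condition of order $1/\log q$ is necessary. The two bounds match when $q\ge s^{\Omega(1)}$.
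- **(Unit step)** At $\eta=1$, the standard step of hard thresholding, a polynomially small $\delta$ is necessary.
- **(General iterations)** The logarithmic threshold holds for arbitrary nonlinear Euclidean contractions.

For $s=q$ the comparison is:

| Setting | Always converges if | Can diverge with |
|---|---|---|
| Fixed features, reads of mixed age [4] | $\delta<1/\sqrt q$ | $\delta\le C/\sqrt q$ |
| Asy-OS, fixed $\eta<1$ | $\delta\le c/\log q$ | $\delta\le C/\log q$ |
| Asy-OS, all steps of length 1 | $\delta\le c/\sqrt q$ | $\delta\le C\sqrt{\log q/q}$ |

### Notations and Definitions

- $X\in\mathbb R^{n\times p}$ and $\mathbf y\in\mathbb R^n$ include the normalization $1/\sqrt n$, and $M:=I-X^\top X$.
- $\|\cdot\|$ is the Euclidean or spectral norm. $\|\mathbf v\|_{(s)}$ is the Euclidean norm of the $s$ entries of $\mathbf v$ of largest magnitude.
- $\delta:=\max_{|J|\le3s}\|M_{JJ}\|$ is the restricted isometry constant of order $3s$. Thus $\|M\mathbf v\|_{(s)}\le\delta\|\mathbf v\|$ for $2s$-sparse $\mathbf v$.
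- $\eta\in(0,1]$ and $m\ge1$ are the parameters of Asy-OS, and $\theta:=\eta/m$.
- $g[I]$ is the restriction of a sequence $g$ to an integer interval $I$.
- $c,C$ denote positive constants that depend at most on $\eta$ and $m$.

## 2. RELATED WORK

The question comes from feature selection and asynchronous optimization. The tools come from the study of variation norms.

### 2.1 Batch and Streaming Feature Selection

Batch iterative hard thresholding with unit step recovers sparse vectors when $\delta$ is below an absolute constant [2]. Grafting [14] handles streaming features through an $L_1$ penalty, while online substitution [18] enforces the sparsity constraint directly. Asynchronous hard thresholding has been analyzed with bounded delays [10] and tested empirically [13].

Zhou and Lin [19] study the barrier that thresholding places before a new coordinate, and treat it as an obstacle. In Theorem 1 such a barrier is what makes the algorithm stable.

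### 2.2 Asynchronous Parallel Optimization

When a processor may combine components of different ages, a linear iteration with matrix $A$ converges under all delays exactly when the entrywise absolute value $|A|$ has spectral radius below one [4]. The nonlinear theory assumes contraction in a block-maximum norm [1, 5]. A Euclidean Lipschitz constant guarantees this only when it is $O(1/\sqrt q)$.

Results in the Euclidean norm make other assumptions. Carson and Ma [3] use bounded delays, and Hannah and Yin [7] use step lengths that depend on the delays. Wu et al. [17] allow every contraction and unbounded delays, but draw the updated block at random, independently of the delays. That is unavailable when a slow worker owns its features. For asynchronous SGD, arbitrary delays are handled with steps that shrink with the number of workers [12]. Theorem 4 uses full steps and no randomness.

### 2.3 Variation and Jump Inequalities

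Our potential function counts the jumps of a trajectory at all scales. For real sequences it corresponds to the interpolation space $(v_1,\ell_\infty)_{1/2,2}$ of Pisier and Xu, whose finite-dimensional subspaces are Euclidean up to a logarithmic factor [15, 16]. For linear maps and scalar blocks, Lemmas 6 and 7 together give a statement of that kind, and no novelty is claimed for that case. Here we need nonlinear maps and coordinates that change with time, and we give direct proofs.

The stopping times in Lemma 7 are standard for jump inequalities [11]. Its chaining follows the Rademacher–Menshov method; see [9] for a variational form. Theorem 2 uses the logarithmic norm of triangular truncation [8], which Oswald [20] applied to the rate of sequential relaxation.

## 3. ALGORITHM

### 3.1 Asynchronous Online Substitution

The features are divided into disjoint pools, one per worker, each of size at least $s/q$. Time $t$ counts the pushes applied by the central machine, which stores $X\mathbf w(t)$. Initially $\mathbf w(0)=\mathbf 0$ and no feature is retained. Define the score vector

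$$\mathbf z(t):=\mathbf w(t)-\nabla f(\mathbf w(t))=M\mathbf w(t)+X^\top\mathbf y .$$

In this notation, one *cycle* of a worker in [18, Algorithm 3] is:

1. Read the central machine, say at time $r$.
2. For each retained feature $i$, set $v_i=(1-\theta)w_i(r)+\theta z_i(r)$.
3. Receive an unretained feature $j$ of the pool, if there is one, and set $v_j=\eta z_j(r)$.
4. If there are more than $s/q$ candidates, drop one with the smallest $|v_i|$.
5. Push the change. When the push *lands*, at some time $t>r$, the surviving values become the worker's part of $\mathbf w(t)$.

The candidates in steps 2 and 3 are said to be *examined* in this cycle.

### 3.2 Schedules and Epochs

A *schedule* specifies the order of reads and landings and the order in which features arrive. It may depend on the data and on the whole history.

Set $T_0=0$. Let $T_{k+1}$ be the first time by which every feature has been examined in a cycle that read at time $T_k$ or later and has landed. The *epoch* $[T_k,T_{k+1}]$ therefore lasts until every worker has scanned its pool. Fast workers may perform any number of cycles during it.

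## 4. THEORETICAL ANALYSIS

This section states the results, and Appendix A proves them. All schedules, including those in the counterexamples, satisfy two assumptions.

**Assumption 1. (Snapshot reads.)** *A read returns the current state of the central machine. A worker's push lands before that worker reads again.*

**Assumption 2. (No starvation.)** *Every $T_k$ is finite.*

Neither assumption bounds the staleness. The target must fit the quotas of the algorithm.

**Assumption 3. (Feasible target.)** *The vector $\mathbf w^*$ has at most $s/q$ nonzero entries in each pool.*

Write $\nu:=\|X^\top(\mathbf y-X\mathbf w^*)\|_{(s)}$ for the noise level.

### 4.1 Convergence of Asy-OS under Arbitrary Staleness

**Theorem 1.** *Let $0<\eta<1$ and $m\ge1$. There are $c,C>0$ and $\rho\in(0,1)$, depending only on $\eta$ and $m$, with the following property. If*

$$\delta\le\frac{c}{\log(2s)},$$

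*then under every schedule $\mathbf w(t)$ converges, and*

$$\|\mathbf w(t)-\mathbf w^*\|\le C\rho^k\|\mathbf w^*\|+C\nu\qquad\text{for all }k\ge0,\ t\ge T_k .$$

The rate per epoch does not depend on $p$, $s$, $q$ or the delays. Every feature with $|w_i^*|>C\nu$ is eventually retained forever.

If $X$ has independent $N(0,1/n)$ entries, then $\delta\le\delta_0$ with probability at least $1-\alpha$ once $n\ge C\delta_0^{-2}(s\log(ep/s)+\log(2/\alpha))$ [6, Theorem 9.2]. Hence order $s\log(ep/s)\log^2(2s)$ samples suffice for all schedules simultaneously.

### 4.2 Necessity of the Logarithm

**Theorem 2.** *Let $0<\eta\le1$ and $m\ge1$. For all sufficiently large $q$ and $s=q$, there are $X$ with unit columns, labels $\mathbf y=X\mathbf w^*$ and a schedule such that*

$$\delta\le\frac{2\pi m}{\eta\log\lfloor q/2\rfloor}$$

*and $\mathbf w(t)$ is unbounded.*

So no constant bound on $\delta$ suffices for all $q$, in contrast with the batch case. The example extends to every multiple $s$ of $q$ by filling the pools with further orthogonal features.

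### 4.3 The Unit Step Length

Suppose for a moment that the scores are frozen. A feature enters with value $\eta z_j$, and at its first comparison it has value $(\eta+\theta(1-\eta))z_j$. A challenger must therefore beat its score by a factor of at least $1+(1-\eta)/m$. This margin disappears at $\eta=1$, and Theorem 1 fails with it.

**Theorem 3.** *Let $\eta=1$.*

*(a) For every $m\ge1$, all sufficiently large $q$ and $s=q$, there are $X$ with unit columns, labels $\mathbf y=X\mathbf w^*$ and a schedule such that $\delta\le C\sqrt{\log q/q}$ and $\mathbf w(t)$ is unbounded. No tie occurs in step 4.*

*(b) If $m=1$, $\mathbf y=X\mathbf w^*$ and $\delta<1/\sqrt{8s}$, then $\mathbf w(t)\to\mathbf w^*$ under every schedule.*

On the data of part (a), any fixed $\eta<1$ succeeds under every schedule once $q$ is large, by Theorem 1.

### 4.4 General Contractions

Let $\Phi=(\Phi_1,\dots,\Phi_q)$ map a product of $q$ Euclidean spaces to itself. In a cycle, worker $a$ reads $\mathbf w(r)$ and later overwrites block $a$ by $\Phi_a(\mathbf w(r))$. Such a cycle examines the whole block. The starting point is arbitrary.

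**Theorem 4.** *There is an absolute constant $C_0$ with the following property. Let $\Phi$ be $\delta$-Lipschitz in the Euclidean norm, with $\kappa:=C_0\delta\log(2q)\le1/2$, and let $\mathbf w^*$ be its fixed point. Under every schedule,*

$$\|\mathbf w(t)-\mathbf w^*\|\le10\sqrt{\log(2q)}\;\kappa^k\,\|\mathbf w(0)-\mathbf w^*\|\qquad(t\ge T_k).$$

*The order $1/\log q$ cannot be improved, even for affine maps with symmetric linear part.*

## 5. CONCLUSIONS

For $\eta<1$, Asy-OS needs no staleness bound once the restricted isometry constant is logarithmically small, and a logarithm is unavoidable. For $\eta=1$ the requirement is polynomial.

The results on Asy-OS concern the squared loss and fixed pools. The counterexamples are worst-case designs, so they do not show that the factor $\log^2(2s)$ is needed for Gaussian features. Two gaps remain: $\log s$ against $\log q$ when $q=s^{o(1)}$, and the factor $\sqrt{\log q}$ in Theorem 3.

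# APPENDIX

## A. PROOFS

### A.1 The Energy of a Trajectory

Let $g$ be a finite sequence in a normed space. A *system* is a list of pairs of times $t_1<t_1'\le t_2<t_2'\le\cdots$. The *gap* of a pair $(t,t')$ is $|g(t')-g(t)|$. Let $N_\lambda(g)$ be the largest size of a system whose gaps all exceed $\lambda$, and define

$$\mathcal E(g):=\int_0^\infty2\lambda N_\lambda(g)\,d\lambda<\infty .$$

**Lemma 5.**

1. *Deleting terms, or repeating a term consecutively, does not increase $\mathcal E$. If each gap of $g'$ is at most $b$ times the corresponding gap of $g$, then $\mathcal E(g')\le b^2\mathcal E(g)$.*
2. *$\mathcal E(g[t,t''])\ge\mathcal E(g[t,t'])+\mathcal E(g[t',t''])$ for $t\le t'\le t''$. The squared gaps of any system sum to at most $\mathcal E(g)$, so $\operatorname{diam}(g)^2\le\mathcal E(g)$. A monotone real sequence has $\mathcal E(g)\le2\operatorname{diam}(g)^2$.*
3. *If $g$ is the concatenation of pieces $g^l$, then $\mathcal E(g)\le\sum_l(\mathcal E(g^l)+8\max|g^l|^2)$.*
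4. *For a convex combination, $\mathcal E(\sum c_lg^l)\le4\sum c_l\mathcal E(g^l)$. In particular $\mathcal E(g+g')\le8\mathcal E(g)+8\mathcal E(g')$.*

*Proof.* Parts 1 and 2 follow from the definition. In the monotone case use $N_\lambda\le\operatorname{diam}(g)/\lambda$, with $N_\lambda=0$ for $\lambda\ge\operatorname{diam}(g)$.

For part 3, consider a pair with gap above $\lambda$ whose ends lie in different pieces. One end lies in a piece with $\max|g^l|>\lambda/2$. Each piece contains ends of at most two such pairs of a system. Integrate over $\lambda$.

For part 4, let $V_\lambda(g)$ be the maximum of $\sum(\text{gap}-\lambda)_+$ over all systems. It is convex in $g$, and $\lambda N_{2\lambda}\le V_\lambda\le\int_\lambda^\infty N_\mu\,d\mu$. So the convex functional $2\int_0^\infty V_\lambda\,d\lambda$ lies between $\mathcal E/4$ and $\mathcal E$. □

The next two lemmas pass between a trajectory and its components. Each loses one logarithm, whatever the length of the trajectory.

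**Lemma 6.** *If $|g(t)-g(t')|^2\le\sum_{b=1}^s|g^b(t)-g^b(t')|^2$ for all $t,t'$, then*

$$\mathcal E(g)\le2\log(2s)\sum_b\mathcal E(g^b).$$

*Proof.* Suppose a pair has gap above $\lambda$ for $g$, and gaps $d_b$ for the $g^b$. Then $\sum_b\min(d_b^2,\lambda^2)\ge\lambda^2$, so

$$\sum_b\int_{\lambda/\sqrt{2s}}^{\lambda}2\mu\,\mathbf 1\{d_b>\mu\}\,d\mu\ge\lambda^2-s\cdot\frac{\lambda^2}{2s}=\frac{\lambda^2}2 .$$

Summing over a largest system gives

$$2\lambda N_\lambda(g)\le\frac4\lambda\int_{\lambda/\sqrt{2s}}^\lambda2\mu\sum_bN_\mu(g^b)\,d\mu .$$

Integrate over $\lambda$ and exchange the integrals. □

**Lemma 7.** *Let $g$ and finitely many sequences $g^\alpha$ be defined on an interval $I$, and let $I_\alpha\subseteq I$ be intervals. Suppose that each step $\{t,t+1\}$ lies in $I_\alpha$ for at most $s$ indices $\alpha$. Suppose also that the sum over these indices satisfies*

$$\sum_\alpha|g^\alpha(u)-g^\alpha(u')|^2\le|g(u)-g(u')|^2\qquad\text{for all }u,u'\in I.$$

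*Then $\sum_\alpha\mathcal E(g^\alpha[I_\alpha])\le C_1\log(2s)\,\mathcal E(g)$, where $C_1\ge1$ is absolute.*

*Proof.* Let $I$ begin at $0$, and write $d,d_\alpha$ for the gaps of $g,g^\alpha$. Discard one-point intervals, so that $d_\alpha\le d$ for all $\alpha$.

*Step 1: a hierarchy of times.* Fix $j\in\mathbb Z$. Starting from time $0$, stop whenever $g$ is at distance more than $2^j$ from its value at the previous stop. Let $n_j$ be the number of stops after $0$. Since $n_j\le N_{2^j}(g)$,

$$\sum_j4^jn_j\le\tfrac43\mathcal E(g). \tag{2}$$

Let $G_j$ consist of $0$ and all stops of levels $i\ge j$. Let $\pi_j(t)$ be the last point of $G_j$ not after $t$. The times $t$ and $\pi_j(t)$ have the same last stop of level $j$, so $d(t,\pi_jt)\le2^{j+1}$. Also $\pi_{j+1}\pi_j=\pi_{j+1}$.

Each $u\in G_j\setminus G_{j+1}$ defines a *link* $\ell=(\pi_{j+1}u,u)$, whose *cell* is the interval $\{t:\pi_jt=u\}$. There are at most $n_j$ such links, each with $d(\ell)\le2^{j+2}$.

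Write $\alpha\sim\ell$ if $I_\alpha$ has points both inside and outside the cell of $\ell$. In that case $I_\alpha$ contains one of the at most two boundary steps of the cell. The hypothesis and (2) give

$$\sum_\ell\sum_{\alpha\sim\ell}d_\alpha(\ell)^2\le2\sum_\ell d(\ell)^2\le43\,\mathcal E(g). \tag{3}$$

Put $L=\lceil\log_2(2s)\rceil$. Given $\lambda$, choose $j$ with $2^{j+3}\le\lambda<2^{j+4}$. For each $\alpha$, take a largest system in $I_\alpha$ whose $d_\alpha$-gaps exceed $\lambda$. Call a pair $(t,t')$ *long* if $\pi_{j+L}t\ne\pi_{j+L}t'$, and *short* otherwise.

*Step 2: long pairs.* A long pair spans a step $\{u-1,u\}$ with $u\in G_{j+L}\setminus\{0\}$. Each step is spanned by at most $s$ pairs in total. So long pairs contribute to $\sum_\alpha\mathcal E(g^\alpha[I_\alpha])$ at most

$$\sum_j4^{j+4}\,s\sum_{i\ge j+L}n_i=\frac{4^5}3\,s\,4^{-L}\sum_i4^in_i=O(\mathcal E(g)).$$

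*Step 3: short pairs.* For a short pair, $d_\alpha(\pi_jt,\pi_jt')>\lambda-2^{j+2}\ge\lambda/2$. Follow $\pi_it$ and $\pi_it'$ for $i=j,j+1,\dots$ until they first agree. This joins $\pi_jt$ to $\pi_jt'$ by at most $2L$ links. The cell of each of these links contains exactly one of $t,t'$.

The links with $d_\alpha(\ell)\le\lambda/(8L)$ have total $d_\alpha$-length at most $\lambda/4$. The others therefore have total length above $\lambda/4$. For fixed $\alpha$, a cell separates the ends of at most two pairs of the system. Hence

$$\frac\lambda4\,\#\{\text{short pairs of }\alpha\}\le2\sum_{\ell:\,\alpha\sim\ell}d_\alpha(\ell)\,\mathbf 1\{\lambda<8Ld_\alpha(\ell)\}.$$

Integrating, short pairs contribute at most $128L\sum_\ell\sum_{\alpha\sim\ell}d_\alpha(\ell)^2$. Apply (3). □

### A.2 Proof of Theorem 1

Put $\varepsilon=\delta\log(2s)$, and assume throughout that $\varepsilon\le1/2$. Let $\mathbf e=\mathbf w-\mathbf w^*$ and

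$$\boldsymbol\xi=\mathbf z-\mathbf w^*=M\mathbf e+X^\top(\mathbf y-X\mathbf w^*).$$

Then

$$\|\boldsymbol\xi(t)\|_{(s)}\le\delta\|\mathbf e(t)\|+\nu. \tag{4}$$

Give each worker $s/q$ *slots*. An entering feature takes the slot of the dropped one. An empty slot holds its own dummy feature, whose coordinates in $\mathbf w$, $\mathbf z$ and $\mathbf w^*$ are always zero. Filling a slot is then a substitution for its dummy.

Let $\mathbf w^\sigma(t)$ be $\mathbf w(t)$ with all coordinates set to zero except that of the feature in slot $\sigma$. Define

$$W[t,t']:=\sum_\sigma\mathcal E(\mathbf w^\sigma[t,t']).$$

A feature occupies at most one slot at each time. Therefore

$$\|\mathbf w(t)-\mathbf w(t')\|^2\le2\sum_\sigma\|\mathbf w^\sigma(t)-\mathbf w^\sigma(t')\|^2\le2W[t,t']. \tag{5}$$

Lemma 6 gives $\mathcal E(\mathbf w[t,t'])\le4\log(2s)W[t,t']$. The energy of $\mathbf z$ in the norm $\|\cdot\|_{(s)}$ is at most $\delta^2$ times that of $\mathbf w$. Lemma 7 now yields

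$$\sum_\alpha\mathcal E(z_{i_\alpha}[I_\alpha])\le C\varepsilon^2\,W[t,t'], \tag{6}$$

provided that $I_\alpha\subseteq[t,t']$ and each step lies in at most $s$ of the intervals, with distinct features $i_\alpha$.

We need two lemmas. The first says that an epoch with little movement ends near $\mathbf w^*$. The second says that little movement follows a state near $\mathbf w^*$.

**Lemma 8.** *If $\varepsilon$ is small enough, then $\|\mathbf e(T_{k+1})\|\le C\sqrt{W[T_k,T_{k+1}]}+C\nu$.*

*Proof.* Quantities without a time argument are taken at $T_{k+1}$, and $S$ is the retained set at that time. Let $\omega=W[T_k,T_{k+1}]$. Let $o_\sigma$ and $h_i$ be the diameters of $\mathbf w^\sigma$ and $z_i$ over the epoch. Then $\sum o_\sigma^2\le\omega$, and $\|\mathbf h\|_{(s)}^2\le C\omega$ by (6).

*Retained features.* Let $i\in S$ occupy slot $\sigma$. The last landed cycle of its worker read at a time $r\ge T_k$. If $i$ was already retained, that cycle changed the slot by $\theta|z_i(r)-w_i(r)|$. If $i$ entered in that cycle, the change was at least $\eta|z_i(r)|$. In both cases $|w_i-z_i(r)|\le o_\sigma/\theta$. So $|e_i|\le o_\sigma/\theta+h_i+|\xi_i|$, and

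$$\|\mathbf e_S\|\le C\sqrt\omega+\|\boldsymbol\xi\|_{(s)} .$$

*Missing features.* Let $J=\operatorname{supp}(\mathbf w^*)\setminus S$. By Assumption 3, we can assign to each $j\in J$ a distinct slot $\sigma(j)$ of the same worker whose feature $i(j)$ has $w^*_{i(j)}=0$.

The last landed cycle that examined $j$ read at a time $r\ge T_k$ and dropped $j$. The dropped value was no larger in magnitude than any surviving value. Thus $|v_j|\le|e_{i(j)}|+o_{\sigma(j)}$. Whether $j$ was new or retained in that cycle,

$$\theta|z_j(r)|\le|v_j|+|w_j(r)| .$$

If $w_j(r)\ne0$, then $|w_j(r)|$ is at most the jump of the slot that $j$ vacated. Different $j$ give different jumps, so the squares of these terms sum to at most $\omega$ by Lemma 5(2). Since $|e_j|=|w_j^*|\le|z_j(r)|+h_j+|\xi_j|$,

$$\|\mathbf e_J\|\le C(\sqrt\omega+\|\mathbf e_S\|)+\|\boldsymbol\xi\|_{(s)} .$$

Together with (4), this gives $\|\mathbf e\|\le C(\sqrt\omega+\delta\|\mathbf e\|+\nu)$. For small $\varepsilon$ the middle term can be absorbed. □

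**Lemma 9.** *Let $(t_0,t_1)$ be $(0,0)$ or $(T_k,T_{k+1})$, and let $T\ge t_1$. Then $W[t_1,T]\le CR^2$, where*

$$R^2:=\|\mathbf e(t_1)\|^2+\nu^2+\varepsilon^2W[t_0,T].$$

*Proof.* Every cycle that lands after $t_1$ read at time $t_0$ or later. By (4) and (5),

$$\|\boldsymbol\xi(t)\|_{(s)}\le CR\qquad(t_0\le t\le T). \tag{7}$$

*Step 1: the history of a slot.* Fix a slot $\sigma$, which we mostly omit from the notation. Let $i_0,\dots,i_K$ be the features it holds successively during $[t_1,T]$. For $1\le l\le K$, let $r_l$ be the read time of the cycle that brings in $i_l$. Put $r_0=t_0$ and $r_{K+1}=T$. Define

$$\zeta_l=z_{i_l}(r_l),\qquad E_l=\mathcal E(z_{i_l}[r_l,r_{l+1}]),$$

$$b=|w_{i_0}(t_1)-\zeta_0|,\qquad Q_\sigma^2=b^2+\sum_lE_l .$$

A step $\{t,t+1\}$ lies in one interval $[r_l,r_{l+1}]$ per slot. For each worker, the corresponding features are obtained from its configuration at $t_1$ by applying those cycles landing in $(t_1,T]$ that read by time $t$. They are held simultaneously, so they are distinct. Thus (6) applies. Using also $b\le|e_{i_0}(t_1)|+|\xi_{i_0}(t_0)|$ and (7), we get

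$$\sum_\sigma Q_\sigma^2\le CR^2. \tag{8}$$

*Step 2: between substitutions.* Let $a_0$ be the first value of $i_l$. Thus $a_0=\eta\zeta_l$ for $l\ge1$, and $a_0=w_{i_0}(t_1)$ for $l=0$. Let $a_1,\dots,a_h$ be its values $v_{i_l}$ in the following cycles that land by $T$, ending with the cycle that drops it if $l<K$.

Let $g_u$ be its score at the $u$-th of these reads minus $\zeta_l$, and put $g_u=0$ for $u\le0$. Then

$$a_u=\zeta_l+(1-\theta)^u(a_0-\zeta_l)+\sum_{v\ge0}\theta(1-\theta)^vg_{u-v}. \tag{9}$$

The middle term is monotone in $u$. The last term is a convex combination of delayed copies of $g$. It is therefore bounded by $\sqrt{E_l}$, and has energy at most $4E_l$. Lemma 5 gives

$$\mathcal E(\mathbf w^\sigma[t_1,T])\le\begin{cases}CQ_\sigma^2,&K=0,\\[2pt] CQ_\sigma^2+C\sum_{l=0}^K\zeta_l^2,&K\ge1.\end{cases} \tag{10}$$

*Step 3: the margin.* Put

$$\beta=\frac{\eta}{\eta+\theta(1-\eta)}=\frac m{m+1-\eta}\in[\eta,1).$$

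For $l<K$ we have $h\ge1$, and the substitution rule gives $|a_h|\le\eta|\zeta_{l+1}|$. By (9),

$$|a_h|\ge(\eta/\beta)|\zeta_l|-\sqrt{E_l}\quad(l\ge1),\qquad |a_h|\ge|\zeta_0|-b-\sqrt{E_0}\quad(l=0).$$

Hence $|\zeta_l|\le\beta|\zeta_{l+1}|+\chi_l$ for $l<K$, where $\sum_l\chi_l^2\le CQ_\sigma^2$. For $K\ge1$ this implies

$$\sum_l\zeta_l^2\le C(\zeta_K^2+Q_\sigma^2),\qquad|\zeta_0|\le\beta|\zeta_K|+CQ_\sigma. \tag{11}$$

The first bound follows from the triangle inequality in $\ell_2$. The second follows by iterating and applying Cauchy–Schwarz.

*Step 4: summing over slots.* In this step, sums run over slots with $K\ge1$. Let $A_0^2=\sum(w^*_{i_0})^2$ and $A_1^2=\sum(w^*_{i_K})^2$. We have

$$|\zeta_0-w^*_{i_0}|=|\xi_{i_0}(t_0)|,\qquad|\zeta_K-w^*_{i_K}|\le\sqrt{E_K}+|\xi_{i_K}(T)| .$$

So (7), (8) and (11) give $A_0\le\beta A_1+CR$.

Now consider a final feature $i_K$. If it was retained at $t_1$, it was the initial feature of a slot with $K\ge1$, because the other slots keep their features. Otherwise $|w^*_{i_K}|=|e_{i_K}(t_1)|$. Hence $A_1\le A_0+\|\mathbf e(t_1)\|$.

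Since $\beta<1$, we obtain $A_1\le CR$, and then $\sum\zeta_K^2\le CR^2$. Combine this with (8), (10) and (11). □

We can now prove the theorem. Choose $c$ so small that Lemma 8 holds and the term $C\varepsilon^2W[t_0,T]$ in Lemma 9 is at most $W[t_0,T]/2$.

Lemma 9 with $t_0=t_1=0$ gives $W[0,T]\le C(\|\mathbf w^*\|^2+\nu^2)$ for all $T$. The energy of $\mathbf w$ is thus bounded uniformly in $T$. For each $\lambda>0$ there are then boundedly many successive gaps above $\lambda$, so $\mathbf w(t)$ converges.

Let $W_k=\lim_{T\to\infty}W[T_k,T]$. Lemma 5(2) gives $W[T_k,T_{k+1}]\le W_k-W_{k+1}$. By Lemmas 8 and 9, for some $C_2=C_2(\eta,m)$,

$$W_{k+1}\le C_2(W_k-W_{k+1})+\tfrac12W_k+C\nu^2 .$$

With $\rho^2=(C_2+\frac12)/(C_2+1)$, it follows that $W_k\le C\rho^{2k}\|\mathbf w^*\|^2+C\nu^2$.

For $t\ge T_{k+1}$, Lemma 8 and (5) give $\|\mathbf e(t)\|\le C\sqrt{W_k}+C\nu$. For all $t$, (5) gives $\|\mathbf e(t)\|\le\|\mathbf w^*\|+\sqrt{2W_0}$. These two bounds prove the claim. □

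### A.3 Proof of Theorem 2

Here and in A.4, we specify a symmetric $M$ with zero diagonal and $\|M\|<1$, and take $X=(I-M)^{1/2}$. Then $X$ has unit columns and $\delta\le\|M\|$. Each spare worker gets one orthogonal feature with $w^*_i=0$, and runs a cycle from time to time.

Let $\mathbf e=\mathbf w-\mathbf w^*$. If a pool consists of a single feature $i$, a cycle adds

$$\theta'\,(M\mathbf e-\mathbf e)_i \tag{12}$$

to $e_i$. Here $\mathbf e$ is taken at the read time, and $\theta'$ equals $\eta$ in the worker's first cycle and $\theta$ afterwards.

*The matrix.* Take two groups $A,B$ of $D=\lfloor q/2\rfloor$ workers with one feature each. Let

$$U_{ij}=\frac1{\pi(i-j+1/2)},\qquad1\le i,j\le D .$$

This is a section of the Toeplitz operator with the unimodular symbol $\mathrm ie^{-\mathrm ix/2}$ on $(0,2\pi)$, so $\|U\|\le1$. It is a Cauchy matrix, so it is invertible. Its lower triangular part $V$, including the diagonal, satisfies

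$$\|V\|\ge\frac{\mathbf 1^\top V\mathbf 1}D=\frac1{\pi D}\sum_{d=0}^{D-1}\frac{D-d}{d+1/2}\ge\frac1\pi\Big(\sum_{d=0}^{D-1}\frac1{d+1/2}-1\Big)\ge\frac{\log D}\pi .$$

Put $\gamma=2\pi/(\theta\log D)$, which is below 1 for large $q$. Set $M_{AB}=\gamma U$ and $M_{AA}=M_{BB}=0$. Choose unit vectors with $V\mathbf b=\|V\|\mathbf a$ and $V^\top\mathbf a=\|V\|\mathbf b$.

*The schedule.* Say that the run is in state $(A,\varphi)$ if:

- $\|\mathbf e_A\|\le1$ and $\|\mathbf e_B\|\le1$;
- every worker of $B$ has completed a cycle and has no pending push;
- the workers of $A$ have pending increments $\mathbf v$ with $\langle\mathbf v,\mathbf a\rangle\ge\varphi$.

Define $(B,\varphi)$ symmetrically, using $\mathbf b$.

From $(A,\varphi)$ with $\varphi>0$, land the pushes of $A$ in the order $D,\dots,1$. Let worker $j$ of $B$ read just after worker $j$ of $A$ lands. By (12), the pending increments of $B$ are

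$$\mathbf v'=\theta\gamma V^\top\mathbf v+\theta(\gamma U^\top\mathbf e_A-\mathbf e_B),$$

where $\mathbf e$ is the error before these landings. Since $\theta\gamma\|V\|\ge2$, we have $\langle\mathbf v',\mathbf b\rangle\ge2\varphi-2$. After the landings, the error on $A$ has norm at least $\varphi-1$.

Now hold the pushes of $B$ and let $A$ cycle. Its error tends to $\gamma U\mathbf e_B$, whose norm is below 1. So the run reaches $(B,2\varphi-2)$ in finite time. The same argument, with landing order $1,\dots,D$, leads from $(B,\varphi)$ to $(A,2\varphi-2)$.

*The start.* Take $\mathbf w_A^*=\mathbf 0$ and $\mathbf w_B^*=-KU^\top\mathbf a$. Let all of $A$ read at time 0. Then $\langle\mathbf v,\mathbf a\rangle=\eta\gamma K\|U^\top\mathbf a\|^2$, which is at least 3 for large $K$. Let all of $B$ cycle until $\|\mathbf e_B\|\le1$. This is state $(A,3)$. Each transition doubles $\varphi-2$, so the error is unbounded. □

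### A.4 Proof of Theorem 3

**Part (a).** One worker will alternate between two features forever. Its pulses let the other workers assemble their reads one at a time.

*The matrix.* Let $D$ be the largest power of two with $GD+2\le q$, where $G=\lceil\log_2(2mD^4)\rceil$. Then $D\ge cq/\log q$. Let $H$ be the $D\times D$ Sylvester–Hadamard matrix, and put $\gamma=6/(\theta\sqrt D)$.

There is a *root* worker with one feature $o$, and a *switch* worker with two features $+$ and $-$. There are also $G$ *layers*, each of $D$ workers with one feature each. Up to symmetry, the nonzero entries of $M$ are:

- $\gamma$ between any two of $o,+,-$;
- $\gamma/\sqrt D$ between $+$ and each feature of layer 1;
- the block $\gamma H/\sqrt D$ between consecutive layers;
- $D^{-3}$ between each feature of layer $G$ and $o$.

Then $\|M\|\le5\gamma+D^{-5/2}\le6\gamma\le C\sqrt{\log q/q}$. Take $q$ so large that $6\gamma<1$. Let $w_o^*=-1$, with all other entries of $\mathbf w^*$ zero.

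The schedule runs in rounds. During a round the root has constant error $\Lambda>0$, initially 1. Put $\mu=\Lambda/D^2$. Call a layer *quiet* if its error vector has norm at most $\mu$.

*The switch.* It cycles only when layer 1 is quiet. Its first cycle gives it the value $\gamma\Lambda$. We maintain that its value $v$ satisfies

$$\gamma(\Lambda-\mu)\le v\le\frac{\gamma(\Lambda+\mu)}{1-\gamma}. \tag{13}$$

In a later cycle, the retained feature gets $(1-\theta)v+\theta(\gamma\Lambda+n_1)$. The other feature gets $\gamma\Lambda+\gamma v+n_2$. Here $|n_1|,|n_2|\le\gamma\mu$, and both values are positive. The second exceeds the first by

$$(1-\theta)\big(\gamma\Lambda-(1-\gamma)v\big)+\theta\gamma v+n_2-\theta n_1\ge\gamma(\theta v-2\mu)>0, \tag{14}$$

because $\theta v\ge3\Lambda/\sqrt D$. So every cycle flips the switch without a tie, and the new value again satisfies (13).

*Clearing a layer.* Suppose the switch holds $-$, all layers other than $g$ are quiet, and layer $g$ has no pending push. If layer $g$ cycles repeatedly, its error tends to a vector of norm at most $(2\gamma+D^{-1/2})\mu<\mu$. So it becomes quiet in finite time.

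*Showing a set.* Layer $g$ *shows* a set $B$ of its features if $e_i\ge2^g\mu$ on $B$ and the rest of its error has norm at most $\mu$.

We claim the following. Start with the switch on $-$, all layers quiet, and no pending push in layers $1,\dots,g$. Using only the switch and these layers, one can make layer $g$ show any given set $B$, with all the other starting conditions restored.

For $g=1$, flip the switch to $+$ and let $B$ read. Flip it back and land the pushes of $B$. By (12), the new errors on $B$ are at least $\theta\gamma^2\Lambda/(2\sqrt D)-2\mu\ge2\mu$.

To pass from $g$ to $g+1$, treat each $i\in B$ in turn. Row $i$ of $H$ has at least $D/2$ positive entries. Make layer $g$ show $D/2$ of these positions, let $i$ read, and clear layer $g$. Finally land all pushes of $B$. Their new errors are at least

$$\theta\Big(\frac{\gamma}{\sqrt D}\cdot\frac D2\cdot2^g\mu-2\gamma\mu\Big)-\mu\ge(3\cdot2^g-2)\mu\ge2^{g+1}\mu .$$

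This proves the claim.

*A round.* Put the switch on $-$ and make layer $G$ show all its features. Let the root read, clear layer $G$, and land the root's push. The root's new error is at least

$$\theta D^{-2}\,2^G\mu=\theta\,2^GD^{-4}\Lambda\ge2\Lambda .$$

All layers are quiet for the new $\Lambda$. Now cycle the switch once. Inequality (14) still holds with the old $\mu$, since increasing $\Lambda$ cannot decrease its left side. The resulting value satisfies (13) for the new $\Lambda$ and $\mu$.

The round can therefore be repeated forever. Each round examines every feature and at least doubles the root's error.

**Part (b).** Here $v_i=w_i^*+\xi_i(r)$ for every examined feature, where $\boldsymbol\xi=M\mathbf e$. A surviving feature has error $|\xi_i(r)|$.

Suppose a feature $j$ with $w_j^*\ne0$ is dropped. By Assumption 3, some surviving feature $i$ has $w_i^*=0$, so $|w_j^*|\le|\xi_j(r)|+|\xi_i(r)|$. Thus every examined feature is left with error at most

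$$2\|\boldsymbol\xi(r)\|_\infty\le\sqrt{8s}\,\delta\,\|\mathbf e(r)\|_\infty .$$

The other errors do not change. Induction on $t$ gives $\|\mathbf e(t)\|_\infty\le\|\mathbf w^*\|_\infty$. Induction on $k$ then gives $\|\mathbf e(t)\|_\infty\le(\sqrt{8s}\,\delta)^k\|\mathbf w^*\|_\infty$ for $t\ge T_k$. □

### A.5 Proof of Theorem 4

Take $C_0=4\sqrt{C_1}$. On any time interval, Lemma 7 and Lemma 5(1) give

$$\sum_a\mathcal E(\Phi_a(\mathbf w))\le C_1\delta^2\log(2q)\,\mathcal E(\mathbf w). \tag{15}$$

Each worker's read times increase. Up to repetitions, the trajectory of block $a$ on $[0,T]$ is therefore a subsequence of

$$\mathbf w_a(0),\ \Phi_a(\mathbf w(0)),\ \Phi_a(\mathbf w(1)),\ \dots,\ \Phi_a(\mathbf w(T)).$$

Separating the first jump by Lemma 5(4), we get

$$\mathcal E(\mathbf w_a)\le8\,\mathcal E(\Phi_a(\mathbf w))+8\|\mathbf w_a(0)-\Phi_a(\mathbf w(0))\|^2 .$$

Also $\|\mathbf w(0)-\Phi(\mathbf w(0))\|\le2\|\mathbf w(0)-\mathbf w^*\|$. Lemma 6 and (15) now yield

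$$\mathcal E(\mathbf w[0,T])\le\kappa^2\,\mathcal E(\mathbf w[0,T])+64\log(2q)\|\mathbf w(0)-\mathbf w^*\|^2 .$$

So $\mathcal E(\mathbf w[0,T])\le100\log(2q)\|\mathbf w(0)-\mathbf w^*\|^2$ for every $T$.

On $[T_{k+1},T]$, the trajectory of block $a$ is, up to repetitions, a subsequence of $\Phi_a(\mathbf w)[T_k,T]$. Lemma 6 and (15) give

$$\mathcal E(\mathbf w[T_{k+1},T])\le\kappa^2\,\mathcal E(\mathbf w[T_k,T]).$$

Hence the trajectory from time $T_k$ onward has diameter at most $10\sqrt{\log(2q)}\,\kappa^k\|\mathbf w(0)-\mathbf w^*\|$. It converges, and its limit is fixed by $\Phi$ because every worker completes infinitely many cycles. This proves the bound.

For sharpness, take $\eta=m=1$ in A.3. That run is the asynchronous iteration of $\Phi(\mathbf w)=M\mathbf w+X^\top\mathbf y$, whose Lipschitz constant is at most $2\pi/\log\lfloor q/2\rfloor$. □
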